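# The Square-Root Price of Contamination in Experiments on Undirected Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider a decision maker (DM) who learns a linear treatment response by treating the nodes of a network one at a time, as in Erturk and Turkel [6]. Treating a node exposes its whole neighborhood. Each exposed node supplies an observation but is spoiled for other analysts, so the DM may expose at most $\bar C$ of the $N$ nodes. Erturk and Turkel bound regret in terms of the information matrix of the exposed nodes, without determining how large that matrix can be made. We ask: *if the DM may contaminate a fraction $q$ of the network, what share of the network's information can they be sure to collect, in all directions at once?*

We find the worst-case answer, including its constant. Suppose there are $k$ covariates, and the network is undirected with average degree $\bar d\to\infty$ and maximum degree $\Delta=o(N/k)$. For fixed $q\in(0,1)$, the share that can be guaranteed over all such networks and all covariates is

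$$\frac{g(q)+o(1)}{\sqrt{\bar d}},\qquad\text{where}\quad g(q)=\min_{q<b<1}\ \frac{b}{\sqrt{1-b}}\,\log\frac{b}{b-q}. \tag{1}$$

A deterministic algorithm collects this share, and on certain core–periphery networks no experiment does better. With Gaussian noise, a known baseline and one observation per exposed node, the budget multiplies minimax regret by at most $(1+o(1))\,\bar d^{1/4}/\sqrt{g(q)}$. This factor is sharp, even for adaptive procedures. The square root comes from the symmetry of spillovers: on directed networks the worst-case share has order $1/\bar d$.

Without edges, our question is subset selection for matrices, where a share of order $q$ is attainable once $\bar C\ge 2k$ [2]. The strongest earlier tool we know for networks is spectral rounding with costs, due to Lau and Zhou [11, Theorem 1.8] and extending [1]. Charging each node its degree, it gives a share $(q-o(1))/\bar d$, which (1) improves by a factor of order $\sqrt{\bar d}$. Minimizing the degree sum of a dominating set is the redundance problem of graph theory [7, 8]. That problem counts repeated exposures, whereas contamination counts each node once, and this difference produces the function $g$. Recent minimax theories for network experiments [9, 10] treat design-based estimation of causal effects. The second also studies budgets on treated units, and uses core–periphery graphs to measure the cost of unbiasedness.

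## 2 Model

The network is an undirected graph on $\{1,\dots,N\}$ with self-edges, as in [6]. Let $\mathcal N(i)\ni i$ be the neighborhood of $i$ and let $d_i=|\mathcal N(i)|$. The average, smallest and largest values of $d_i$ are $\bar d$, $d_{\min}$ and $\Delta$. Treating the nodes of a set $S$, one per period, contaminates $\mathcal N(S)=\bigcup_{u\in S}\mathcal N(u)$. We call $S$ *affordable* if $|\mathcal N(S)|\le\bar C$. The number of periods is not restricted.

Node $i$ has known covariates $x_i\in\mathbb R^k$. When a node of $\mathcal N(i)$ is treated, its exposure is $1/d_i$. We take the baseline response as known and subtract it. As in the regret bound of [6], each exposed node contributes one observation:

$$Y_i=\Gamma^Tv_i+\epsilon_i,\qquad v_i=x_i/d_i.$$

Here $\Gamma\in\mathbb R^k$ is unknown, and the $\epsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$ known. The information collected by $S$ and the information in the whole network are

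$$M(S)=\sum_{i\in\mathcal N(S)}v_iv_i^T,\qquad M=\sum_{i\le N}v_iv_i^T.$$

Our only assumption on the covariates is that $M$ is invertible. Our results on $M(S)$ therefore also apply with $v_i=x_i$, which gives the matrix $X_sX_s^T$ of [6]. Writing $\succeq$ for the positive semidefinite order, define the *information share*

$$\phi(\bar C)=\max\{\alpha:\ M(S)\succeq\alpha M\text{ for some affordable }S\}.$$

After experimenting, the DM deploys a policy $\pi\in[0,1]^N$ with $1^T\pi\le D$, where $D\ge1$. Its value is the objective of the linear program in [6]:

$$V_\Gamma(\pi)=\sum_{j\le N}\pi_j\,\Gamma^Tz_j,\qquad z_j=\sum_{i\in\mathcal N(j)}v_i.$$

The minimax regret is

$$R(\bar C)=\inf\ \sup_{\Gamma\in\mathbb R^k}\ \mathbb E\Big[\max_\pi V_\Gamma(\pi)-V_\Gamma(\hat\pi)\Big].$$

The infimum is over all procedures, possibly adaptive and randomized, that never exceed the budget and then deploy a policy $\hat\pi$. Thus $R(N)$ is the regret of a DM who may ignore contamination.

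## 3 Information and Regret Analysis

We begin with a bound that holds on every network.

**Theorem 1** *Let $\rho=\min\{\sqrt{\bar d},\ \bar d/d_{\min}\}$. If $k\Delta<\bar C\le N$, then*

$$\phi(\bar C)\ \ge\ \frac{\big(\sqrt{\bar C}-\sqrt{k\Delta}\big)^2}{\rho N}.$$

*A set achieving this bound can be found deterministically in $O(Nk^2(\bar d+k))$ arithmetic operations.*

The threshold $k\Delta$ cannot be lowered. Take $k$ disjoint cliques of size $\Delta$, with $v_i$ equal to the $l$-th basis vector on the $l$-th clique. Then $\phi(\bar C)=0$ for every $\bar C<k\Delta$.

Our main result gives the exact worst case when the budget is a fixed fraction of the network.

**Theorem 2** *Fix $q\in(0,1)$ and let $g$ be as in (1).*

*(a) Along every sequence of networks and covariates with $\bar d\to\infty$ and $k\Delta/N\to0$,*

$$\liminf\ \sqrt{\bar d}\;\phi(qN)\ \ge\ g(q).$$

*(b) For every fixed $k\ge1$, there is such a sequence with $\sqrt{\bar d}\;\phi(qN)\to g(q)$.*

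For example, $g(0.1)\approx0.145$ and $g(0.5)\approx1.60$. The minimum in (1) is attained because the expression diverges at both endpoints. The inequality $\log\frac b{b-q}\ge q/b$ gives $g(q)\ge q$, and the choice $b=\sqrt q$ shows that $g(q)/q\to1$ as $q\to0$. Hence $\sqrt{\bar d}$ in Theorem 1 cannot be replaced by $c\sqrt{\bar d}$ for any $c<1$.

**Theorem 3** *If $\phi(\bar C)>0$, then $R(\bar C)\le R(N)/\sqrt{\phi(\bar C)}$, with equality when $k=1$. Consequently, under the assumptions of Theorem 2(a),*

$$R(qN)\ \le\ (1+o(1))\,\frac{\bar d^{1/4}}{\sqrt{g(q)}}\,R(N).$$

*For the sequence constructed for Theorem 2(b) with $k=1$, this holds with equality and $0<R(N)<\infty$.*

The guarantees come from a random design that exposes every node with a prescribed minimum probability while contaminating few nodes on average. Section 3.1 converts such a design into a single treated set, and Section 3.2 constructs the design. Section 3.3 gives the worst-case networks, and Section 3.4 proves Theorem 3.

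### 3.1 Proposed Algorithm

The conversion adapts the barrier method of [3], in the randomized form developed in [5, 11, 12]. We apply the barrier to a conditional expectation so that overlapping neighborhoods are counted once, and we derandomize by the method of conditional expectations.

Fix probabilities $p_1,\dots,p_N\in[0,1)$ and a slack $\delta\in(0,1)$. Let $T$ contain each node $u$ independently with probability $p_u$, and put $T_u=T\cap\{u+1,\dots,N\}$. For $0\le u\le N$ and $S\subseteq\{1,\dots,u\}$, define

$$C_u(S)=\mathbb E|\mathcal N(S\cup T_u)|,\qquad F_u(S)=\mathbb E\,M(S\cup T_u),$$

$$P_u=F_u(\varnothing),\qquad K_u(S)=F_u(S)-(1-\delta)P_0.$$

The *potential* of $S$ is

$$\Psi_u(S)=C_u(S)+\Delta\operatorname{tr}\big(K_u(S)^{-1}P_u\big)$$

if $K_u(S)\succ0$, and $+\infty$ otherwise. Its first term forecasts the final contamination. Its second term reserves budget for directions in which information may fall short.

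**Algorithm 1** One-pass selection of the treated set

```
function SELECT(Network, v, p, δ)
    S ← ∅
    for u = 1, ..., N do
        if Ψ_u(S ∪ {u}) < Ψ_u(S) then
            S ← S ∪ {u}
        end if
    end for
    return S
end function
```

Step $u$ changes only the exposure probabilities of nodes in $\mathcal N(u)$, so it takes $O(d_uk^2+k^3)$ operations.

**Lemma 1** *If $\mathbb E\,M(T)\succ0$, then the output $S$ of Algorithm 1 satisfies*

$$M(S)\succeq(1-\delta)\,\mathbb E\,M(T),\qquad|\mathcal N(S)|\le\mathbb E|\mathcal N(T)|+k\Delta/\delta.$$

*Proof.* Since $K_0(\varnothing)=\delta P_0$, the initial potential is $\mathbb E|\mathcal N(T)|+k\Delta/\delta$. Since $P_N=0$, a finite final potential equals $|\mathcal N(S)|$ and implies $M(S)\succ(1-\delta)P_0$. It therefore suffices to show that the potential never increases.

Suppose $\Psi_{u-1}(S)<\infty$. Write $p=p_u$, $K=K_{u-1}(S)$, and

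$$B=F_u(S\cup\{u\})-F_u(S)=\sum_{i\in\mathcal N(u)\setminus\mathcal N(S)}\mathbb P\big(i\notin\mathcal N(T_u)\big)\,v_iv_i^T.$$

Conditioning on whether $u\in T$ gives $F_{u-1}(S)=F_u(S)+pB$. The two possible next matrices are therefore $K^+=K+(1-p)B$ and $K^-=K-pB$. The sum defining $B$ is largest when $S=\varnothing$, so

$$pB\preceq P_{u-1}-P_u. \tag{2}$$

Put $\tau=\operatorname{tr}(K^{-1}B)$ and $p'=\min\{1,\,p(1+\tau)\}$. We claim that

$$p'(K^+)^{-1}+(1-p')(K^-)^{-1}\preceq K^{-1}, \tag{3}$$

where terms of weight zero are omitted, here and below. If $p'=1$, this follows from $K^+\succeq K$. Otherwise $p\tau<1$. Every eigenvalue $s$ of $K^{-1/2}BK^{-1/2}$ lies in $[0,\tau]$, so $K^-\succ0$. Also

$$\frac{p'}{1+(1-p)s}+\frac{1-p'}{1-ps}=\frac{1+(1-2p)s-p\tau s}{1+(1-2p)s-p(1-p)s^2}\le1.$$

Diagonalizing $K^{-1/2}BK^{-1/2}$ proves (3).

Adding $u$ raises $C_u$ by at most $\Delta$, and $0\le p'-p\le p\tau$. Using (3) and then (2),

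$$\begin{aligned}p'\Psi_u(S\cup\{u\})+(1-p')\Psi_u(S)&\le C_{u-1}(S)+\Delta p\tau+\Delta\operatorname{tr}(K^{-1}P_u)\\&=C_{u-1}(S)+\Delta\operatorname{tr}\big(K^{-1}(pB+P_u)\big)\\&\le\Psi_{u-1}(S).\end{aligned}$$

The algorithm takes the smaller of the two potentials, which is at most this average. ∎

### 3.2 Treatment Probabilities

Given weights $y_u\ge0$ and a scale $t>0$, set

$$p_u=1-e^{-ty_u},\qquad h_i=\sum_{u\in\mathcal N(i)}y_u.$$

Node $i$ is then exposed by $T$ with probability $1-e^{-th_i}$. Call $y$ *dominating* if $h_i\ge1$ for all $i$. For dominating weights, Lemma 1 gives a set $S$ with

$$M(S)\succeq(1-\delta)(1-e^{-t})M,\qquad|\mathcal N(S)|\le\sum_i(1-e^{-th_i})+\frac{k\Delta}\delta. \tag{4}$$

A node of low degree is cheap to treat directly. A node of high degree is expensive to treat, but in an undirected network it is easily reached by light treatment of everyone. The weights below balance these two options.

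*Proof of Theorem 1.* Take $\eta=1/(2\sqrt{\bar d})$ and $y_u=\eta+(1-\eta d_u)_+$. Then $h_i\ge\eta d_i+(1-\eta d_i)_+\ge1$. Since $x(1-\eta x)\le1/(4\eta)$ for all $x$,

$$\sum_ih_i=\sum_uy_ud_u\le\eta N\bar d+\frac N{4\eta}=N\sqrt{\bar d}.$$

The constant weights $y_u=1/d_{\min}$ are also dominating. The better of the two choices satisfies

$$\sum_ih_i=\sum_uy_ud_u\le\rho N. \tag{5}$$

Let $\delta=\sqrt{k\Delta/\bar C}$ and $\alpha=(1-\delta)\bar C/(\rho N)\in(0,1)$, and choose $t$ with $1-e^{-t}=\alpha$. Because $h_i\ge1$, Bernoulli's inequality gives $1-e^{-th_i}=1-(1-\alpha)^{h_i}\le\alpha h_i$. By (4) and (5), the contamination is at most $\alpha\rho N+k\Delta/\delta=\bar C$. The share is at least $(1-\delta)\alpha$, which is the stated bound. ∎

For the exact constant we must use the fact that repeated exposures are free. We arrange for almost all contamination to fall on nodes of high degree, where exposures overlap. Define

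$$f(\lambda,b)=b\left(1-e^{-\lambda\sqrt{1-b}/b}\right)\quad(0<b\le1),\qquad f(\lambda,0)=0.$$

**Lemma 2** *Every network has dominating weights such that, for all $\lambda>0$ and $t=\lambda/\sqrt{\bar d}$,*

$$\frac1N\sum_i(1-e^{-th_i})\ \le\ \max_{0\le b\le1}f(\lambda,b)+6\lambda\,\bar d^{-1/6}.$$

*Proof.* Let

$$L=\{u:d_u\le\bar d^{2/3}\},\qquad L_1=\{u\in L:|\mathcal N(u)\cap L|\le\bar d^{1/3}\}.$$

Let $H$ be the complement of $L$, and put $a=|L|/N$ and $b=1-a$. Define

$$\eta=\tfrac12\sqrt{a/\bar d}+\bar d^{-2/3},\qquad y_u=\eta+(1-\eta d_u)_+\mathbf 1(u\in L_1)+\bar d^{-1/3}\,\mathbf 1(u\in L).$$

These weights are dominating. For $i\in H$ we have $h_i\ge\eta d_i\ge1$. For $i\in L_1$ we have $h_i\ge\eta d_i+(1-\eta d_i)_+\ge1$. For $i\in L\setminus L_1$ we have $h_i\ge\bar d^{-1/3}|\mathcal N(i)\cap L|\ge1$.

Summing the three terms of $y_u$ separately gives

$$\sum_ih_i=\sum_uy_ud_u\le\eta N\bar d+\frac{aN}{4\eta}+N\bar d^{1/3}\le N\big(\sqrt{a\bar d}+2\bar d^{1/3}\big). \tag{6}$$

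Similarly, using $\sum_u|\mathcal N(u)\cap L|=\sum_{i\in L}d_i\le N\bar d^{2/3}$ and the definition of $L_1$,

$$\sum_{i\in L}h_i=\sum_uy_u|\mathcal N(u)\cap L|\le\eta N\bar d^{2/3}+N\bar d^{1/3}+N\bar d^{1/3}\le4N\bar d^{1/3}. \tag{7}$$

By (7) and $1-e^{-x}\le x$, the nodes of $L$ contribute at most $4\lambda\bar d^{-1/6}$ to the average in the lemma. If $b=0$ we are done. Otherwise, Jensen's inequality and (6) bound the contribution of $H$ by

$$b\left(1-\exp\left(-\frac{\lambda\sqrt a+2\lambda\bar d^{-1/6}}b\right)\right)\le f(\lambda,b)+2\lambda\bar d^{-1/6}.$$

The last step holds because $x\mapsto b(1-e^{-x/b})$ is 1-Lipschitz on $[0,\infty)$. ∎

*Proof of Theorem 2(a).* Fix $0<\lambda<g(q)$. For $q<b<1$, the inequality $f(\lambda,b)<q$ is equivalent to $\lambda<\frac b{\sqrt{1-b}}\log\frac b{b-q}$, so it holds. It also holds for $b\le q$ and for $b=1$. By continuity, $\max_bf(\lambda,b)<q$.

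Apply (4) with the weights of Lemma 2, $t=\lambda/\sqrt{\bar d}$, and $\delta=\sqrt{k\Delta/N}\to0$. The contaminated fraction is at most $\max_bf(\lambda,b)+6\lambda\bar d^{-1/6}+\delta$, which is eventually below $q$. The share is at least $(1-\delta)(1-e^{-t})=(\lambda-o(1))/\sqrt{\bar d}$. Now let $\lambda\uparrow g(q)$. ∎

### 3.3 Worst-Case Networks

We place the information about one coefficient on a sparse periphery attached to a dense core. The densities are chosen so that treating the core and treating the periphery are equally wasteful.

*Proof of Theorem 2(b).* Fix $b\in(q,1)$, and put $a=1-b$ and $\ell=\log\frac b{b-q}$. For an integer $r\to\infty$, let $N=r^3$. Split the nodes into a core $H$ of size $m=\lceil bN\rceil$ and a periphery $L$ of size $n=N-m$. Set $s=rn/m\sim ra/b$. Independently, join each core–periphery pair with probability $r/m$ and each pair of core nodes with probability $rs/m$. Distinct periphery nodes are not joined.

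By Chernoff's inequality and a union bound, the following hold uniformly over nodes with probability tending to one:

- Each periphery node has $(1+o(1))r$ neighbors in the core.
- Each core node has $(1+o(1))s$ neighbors in the periphery and $(1+o(1))rs$ in the core.

On this event, $\bar d\sim brs\sim ar^2$ and $\Delta=O(r^2)=o(N)$. Moreover, with $\omega(S)=|S\cap L|+s|S\cap H|$, every set $S$ satisfies

$$|\mathcal N(S)\cap L|\le(1+o(1))\,\omega(S). \tag{8}$$

Let $\omega_0=(\ell+r^{-1/4})m/r$. We claim that, with probability tending to one, no set with $\omega(S)\ge\omega_0$ is affordable at budget $qN$.

Fix such a set $S$, and consider the random graph without conditioning. The core nodes in $S$ are exposed. The other core nodes are exposed independently, since their exposures depend on disjoint sets of edges. Each remains unexposed with probability

$$(1-r/m)^{|S\cap L|}(1-rs/m)^{|S\cap H|}\le e^{-r\omega(S)/m}\le e^{-\ell-r^{-1/4}}.$$

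Since $1-e^{-\ell}=q/b$, every core node is exposed with probability at least $q/b+\gamma$, where $\gamma=e^{-\ell}(1-e^{-r^{-1/4}})$. As $qN\le mq/b$, Hoeffding's inequality gives

$$\mathbb P\big(|\mathcal N(S)|\le qN\big)\le e^{-2\gamma^2m}=\exp\big(-\Omega(r^{5/2})\big).$$

For large $r$ we have $s\ge1$, so every set with $\omega\ge\omega_0$ contains a subset with $\omega\ge\omega_0$ and at most $\lceil\omega_0\rceil$ nodes. There are at most $(N+1)^{\lceil\omega_0\rceil}=\exp(O(r^2\log r))$ such subsets. Subsets of affordable sets are affordable, so a union bound proves the claim.

For each large $r$, fix a graph satisfying both the degree estimates and the claim. Let the first coordinate of $v_i$ be $\mathbf 1(i\in L)$, and choose the other coordinates in any way that makes $M$ invertible. If $M(S)\succeq\alpha M$, comparing the $(1,1)$ entries gives $\alpha\le|\mathcal N(S)\cap L|/n$. By (8) and the claim,

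$$\phi(qN)\le(1+o(1))\frac{\omega_0}n=(1+o(1))\frac{b\ell}{ar}=(1+o(1))\frac{b\ell}{\sqrt{1-b}}\cdot\frac1{\sqrt{\bar d}}. \tag{9}$$

Take $b$ to be a minimizer in (1). Part (a) supplies the matching lower bound. ∎

The same construction shows that symmetry is essential. In a directed network, let $\mathcal N(u)\ni u$ be the set exposed by treating $u$, and let $d_u$ be its size.

**Proposition 1** *For directed networks, Theorem 2 holds with $\sqrt{\bar d}$ replaced by $\bar d$ and $g(q)$ replaced by $\log\frac1{1-q}$.*

*Proof.* Lemma 1 does not use symmetry. Take $y_u=1$, so that (4) holds with $h_i=|\{u:i\in\mathcal N(u)\}|\ge1$. These numbers average to $\bar d$, so Jensen's inequality bounds the expected contaminated fraction by $1-e^{-t\bar d}$. Choosing $t=\lambda/\bar d$ with $\lambda<\log\frac1{1-q}$, and $\delta$ as before, gives (a).

For (b), take the graph above, delete the edges between distinct core nodes, and direct the core–periphery edges into the core. Now $\bar d\sim ar$, and $S$ exposes exactly $|S\cap L|$ periphery nodes. The set $S\cap L$ exposes the same nodes as before, so $|S\cap L|<\omega_0$ whenever $S$ is affordable. As in (9), $\phi(qN)\le(1+o(1))\,b\ell/\bar d$. Let $b\uparrow1$ along a diagonal sequence. ∎

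### 3.4 From Information to Regret

*Proof of Theorem 3.* Write $\phi=\phi(\bar C)$. Any procedure with budget $N$ can be simulated from $(Y_1,\dots,Y_N)$. By sufficiency, its risk is that of a randomized rule applied to the full least squares estimator, which has law $N(\Gamma,\sigma^2M^{-1})$.

Now treat an affordable set with $M(S)\succeq\phi M$. Its least squares estimator has covariance $\sigma^2M(S)^{-1}\preceq\sigma^2M^{-1}/\phi$. Adding independent Gaussian noise and multiplying by $\sqrt\phi$ produces a statistic with law $N(\sqrt\phi\,\Gamma,\sigma^2M^{-1})$. Feed this statistic to the rule above. The regret of any policy at $\Gamma$ is $1/\sqrt\phi$ times its regret at $\sqrt\phi\,\Gamma$. Taking the supremum over $\Gamma$ and the infimum over rules gives $R(\bar C)\le R(N)/\sqrt\phi$.

Let $k=1$. Then $J=\phi M$ is the largest value of $M(S)$ over affordable sets. As $\pi$ varies, $\sum_j\pi_jz_j$ ranges over an interval, whose length we call $Z$. If $Z=0$, all regrets vanish. Otherwise, let $\xi\in[0,1]$ be the relative position of the deployed policy in this interval. For $\theta>0$, its regret is $Z\theta(1-\xi)$ at $\Gamma=\theta$ and $Z\theta\xi$ at $\Gamma=-\theta$.

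Consider any adaptive procedure. When it stops with treated set $S$, append one observation $Y_0=\Gamma v_0+\epsilon_0$, with $v_0=\sqrt{J-M(S)}$ and fresh noise. Let $U=\sum v_iY_i$ over all observations, including this one. The procedure's choices depend only on earlier observations and its own randomness. Hence the likelihood ratio of the whole record, under $\Gamma$ against $0$, is

$$\exp\big((\Gamma U-\Gamma^2J/2)/\sigma^2\big).$$

This ratio has mean one under $0$ for every $\Gamma$, which identifies the law of $U$ under $0$ as $N(0,\sigma^2J)$. It follows that $U\sim N(\Gamma J,\sigma^2J)$ under $\Gamma$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives

$$\mathbb E_\theta[1-\xi]+\mathbb E_{-\theta}[\xi]\ge2\Phi\big(-\theta\sqrt J/\sigma\big).$$

Optimizing over $\theta$ yields $R(\bar C)\ge\kappa Z\sigma/\sqrt J$, where $\kappa=\max_{x>0}x\Phi(-x)$.

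With budget $N$, the DM attains this bound for $J=M$ by exposing every node and choosing an endpoint of the interval according to the sign of $U$. Thus $R(N)=\kappa Z\sigma/\sqrt M$ and $R(\bar C)\ge R(N)/\sqrt\phi$.

The asymptotic statements follow from Theorem 2. In its worst-case sequence the $v_i$ are nonnegative and not all zero, so $Z>0$. ∎

### 3.5 Greedy Experimentation and Homophily

The algorithm of Erturk and Turkel repeatedly treats the affordable node with the largest decrease in $\operatorname{tr}M(S)^{-1}$ per newly exposed node. They evaluate it by simulation, and the greedy guarantees of [4, 13] do not cover overlapping groups of observations. The weights in (5) show that their rule obeys a square-root bound for its own criterion, after whitening and a start-up cost.

**Proposition 2** *Suppose $M=I$, and start the greedy rule from a set $S_0$ with $M(S_0)$ invertible. Let $\tau_0=\operatorname{tr}M(S_0)^{-1}$ and*

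$$C'=\bar C-|\mathcal N(S_0)|-\Delta-k\Delta\log(\tau_0/k).$$

*If $C'>0$, then the output satisfies $\operatorname{tr}M(S)^{-1}\le k\,(1+\rho N/C')$.*

*Proof.* The trace never increases and is at least $k$, so we may assume that it stays above $k$. Consider a step at which at least $\Delta$ of the budget remains, so that every node can be treated. Let $S$ be the current set, $W=M(S)$ and $\tau=\operatorname{tr}W^{-1}$. Let $\mu$ be the best ratio of gain to cost. Using the weights in (5), put

$$B_u=\sum_{i\in\mathcal N(u)\setminus\mathcal N(S)}v_iv_i^T/h_i,\qquad\text{so that}\quad\sum_uy_uB_u=I-W.$$

Treating $u$ adds at least $B_u$ to $W$ and costs at most $d_u$. Since $E(I+E)^{-1}\succeq E/(1+\operatorname{tr}E)$ for $E=W^{-1/2}B_uW^{-1/2}$,

$$\mu d_u\ge\operatorname{tr}W^{-1}-\operatorname{tr}(W+B_u)^{-1}\ge\frac{\operatorname{tr}(W^{-2}B_u)}{1+\operatorname{tr}(W^{-1}B_u)}.$$

Clear the denominator, multiply by $y_u$, and sum over $u$. By (5), $d_u\le\Delta$ and Cauchy–Schwarz,

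$$\mu\big(\rho N+\Delta(\tau-k)\big)\ge\operatorname{tr}W^{-2}-\tau\ge\tau(\tau-k)/k.$$

So $\mu>0$, the rule continues, and

$$\frac1\mu\le\zeta(\tau),\qquad\zeta(x)=\frac{k\rho N}{x(x-k)}+\frac{k\Delta}x.$$

As $\zeta$ is decreasing on $(k,\infty)$, a step that lowers the trace from $\tau$ to $\tau'$ costs $(\tau-\tau')/\mu\le\int_{\tau'}^\tau\zeta$. Let $\tau_1$ be the trace when less than $\Delta$ of the budget first remains. Summing over the steps up to that point,

$$\bar C-|\mathcal N(S_0)|-\Delta\le\int_{\tau_1}^{\tau_0}\zeta(x)\,dx\le\frac{k\rho N}{\tau_1-k}+k\Delta\log\frac{\tau_0}k.$$

Rearranging bounds $\tau_1$, and later steps only lower the trace. ∎

Erturk and Turkel close by suggesting that homophily in the covariates will make learning harder. Theorem 1 limits this effect as measured by the information share. On Erdős–Rényi graphs with expected degree much larger than $\log N$, we have $\bar d/d_{\min}\to1$ in probability. If also $\bar C/(k\Delta)\to\infty$, the share is at least $(1-o(1))\bar C/N$ for every arrangement of covariates, even one chosen after seeing the graph. No network can guarantee more than $\bar C/N$, as the case $k=1$, $v_i\equiv1$ shows. For budgets well above $k\Delta$, a share substantially below $\bar C/N$ therefore requires unequal degrees.
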